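# Local Safety Filters Without Time-Scale Separation: The Role of the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dall'Anese approximated centralized Control Barrier Function (CBF) filters by local dynamic filters that use a derivative estimate and run faster than the plant. This paper asks when these filters can be tuned with no knowledge of the network's time scales. It considers affine barriers, linear class-$\mathcal K$ functions and noise-free measurements. The filter, including its dirty-derivative estimator, is shown to be $\delta$-passive for all parameter values. If the nominal network contracts in a weighted Euclidean norm for which inputs and constrained outputs are collocated, then under constant disturbances its state converges to a safe equilibrium for every tuning. The violation obeys an all-time bound that involves neither the estimator bandwidth nor any Lipschitz constant. In contrast, for each $p\in[1,\infty]\setminus\{2\}$ and each tuning, there is an $\ell_p$-contracting network of scalar subsystems on which the local filters have a periodic solution that violates every constraint. On that network, the centralized filter is safe and convergent from every strictly safe state.

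## I. Introduction

A CBF safety filter computes the smallest input correction that keeps a safe set invariant [1]. In a network, this computation needs the global state, the model and the disturbance. The filter of [2] removes these requirements: each subsystem estimates the derivative of its own state and passes the resulting correction through a lag with time constant $\epsilon$.

The implementation is local, but its analysis is not. The bounds in [2] require $\epsilon$ to lie below a threshold set by a network-wide Lipschitz constant. They assume bounded trajectories, and they grow exponentially with the time for which the filters are active. They also take the derivative error as given, although a dirty derivative generates that error inside the loop. It is therefore unclear whether independently tuned filters can destabilize a contracting network. The contraction assumption in [2] allows any norm. This paper shows that the answer depends on the norm.

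*Prior works.* Ajeyemi and Dall'Anese [3] extend the filter to a coupled, possibly singular, frequency-control problem, and bound trajectory deviations in terms of the estimation errors. Singular perturbation arguments give safety guarantees for other dynamic implementations in [4], [5]. Stability under the ideal filter is studied for monotone dynamics in [5] and for linear systems in [6], [7]. Funnel control gives model-free safety with a different controller [8].

The positive results below use $\delta$-passivity [9], which is closely related to Krasovskii passivity [10] and is known to hold for target projection dynamics [11]. The storage function draws on gap functions [12] and on the multiplier idea of Zames and Falb [13]. The negative result uses dispersion, which preserves the $\ell_2$ norm of a signal but changes its other norms. This mechanism is familiar from the $L_p$ theory of difference schemes [14] and from the inverse generator problem [15]. Those works concern linear growth, whereas here it produces a periodic orbit of a finite autonomous network.

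*Contributions.* All results concern affine barriers, linear class-$\mathcal K$ functions, unconstrained inputs and noise-free measurements.

*(c1)* The filter of [2], [3] satisfies a dissipation inequality for all parameter values (Proposition 1). Under Euclidean contraction and collocation, this gives an explicit violation bound and, for constant disturbances, global convergence. No time-scale separation or bound on the derivative error is assumed (Theorem 1).

*(c2)* For scalar subsystems with lower bounds, $p=2$ is the only exponent for which $\ell_p$ contraction gives such a guarantee. For any other $p$, no tuning works on all networks (Theorem 2).

*(c3)* For the linear grid models of [2] and [3], frequency convergence after a load step and a topology-independent violation bound hold for every tuning (Corollary 1).

## II. Preliminaries and system model

*Notation.* The Euclidean norm is $|\cdot|$, and $\operatorname{dist}$ is the associated distance. The $\ell_p$ norm is $\|\cdot\|_p$, with logarithmic norm $\mu_p$. Given $P\succ0$, write $\langle x,x'\rangle=x^\top Px'$ and $\|x\|^2=\langle x,x\rangle$. Also, $[a]_+=\max\{a,0\}$ and $\mathrm j=\sqrt{-1}$. Differential relations hold almost everywhere.

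### A. Network model and safety objectives

Consider $N$ subsystems with stacked dynamics

$$\dot x=\mathsf F(x)+Bz+w,\qquad y_i=C_ix,\qquad i=1,\dots,N.\tag{1}$$

The map $\mathsf F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and includes the nominal controllers. The disturbance $w$ is locally absolutely continuous on $[0,\infty)$. Subsystem $i$ measures $y_i\in\mathbb R^{m_i}$ and applies a correction $z_i\in\mathbb R^{m_i}$ through the block column $B_i$ of $B$. The matrix $C$ stacks the $C_i$.

Safety means $y_i\in\mathcal Y_i$ for given polyhedra $\mathcal Y_i$. The safe set $\mathcal S=\{x:C_ix\in\mathcal Y_i\ \forall i\}$ is assumed nonempty. With gain $\alpha_i>0$, the CBF inequalities for the facets of $\mathcal Y_i$ read $y_i+\dot y_i/\alpha_i\in\mathcal Y_i$. The *local filter* is

$$\begin{aligned}
\tau_i\dot\rho_i&=y_i-\rho_i,\qquad v_i=\dot\rho_i,\qquad \epsilon_i\dot z_i=-z_i+\tilde s_i,\\
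\tilde s_i&=\arg\min\{|\theta|^2:\ y_i+(v_i-z_i+\theta)/\alpha_i\in\mathcal Y_i\}.
\end{aligned}\tag{2}$$

A *tuning* is a choice of $\alpha_i>0$, $\epsilon_i>0$ and $\tau_i\ge0$. For $\tau_i>0$, $v_i$ is the dirty derivative of $y_i$. For $\tau_i=0$, it is the exact derivative. If $\mathcal Y_i=[0,\infty)$, then

$$\epsilon_i\dot z_i=-z_i+[z_i-v_i-\alpha_iy_i]_+ .\tag{3}$$

This is the filter of [2] for an affine barrier, written along its constant correction direction. In that setting $CB=I$, and the *centralized filter* is $z_i=s_i$, where $s_i$ is $\tilde s_i$ with $v_i-z_i$ replaced by $C_i(\mathsf F(x)+w)$. In [3], $CB$ is coupled and may be singular.

An initial condition is *admissible* if each $z_i(0)^\top y'$ is bounded below over $y'\in\mathcal Y_i$. For (3) this means $z_i(0)\ge0$, and for bounded $\mathcal Y_i$ it is no restriction. A filter *starts at rest* if $z_i(0)=0$ and $\rho_i(0)=y_i(0)\in\mathcal Y_i$.

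For constant $w$, the equilibria of (1)–(2) are given by $\rho_i=y_i^\star=C_ix^\star$ and

$$\mathsf F(x^\star)+Bz^\star+w=0,\qquad x^\star\in\mathcal S,\qquad z_i^{\star\top}(y'-y_i^\star)\ge0\quad\forall y'\in\mathcal Y_i,\ \forall i.\tag{4}$$

They do not depend on the tuning. When $CB=I$, they are also the equilibria under the centralized filter.

**Assumption 1** (Euclidean contraction and collocation). There are $P\succ0$, $c\ge0$ and $k_i>0$ such that $PB_i=k_iC_i^\top$ for all $i$, and

$$\langle\mathsf F(x)-\mathsf F(x'),x-x'\rangle\le-c\|x-x'\|^2\qquad\forall x,x'\in\mathbb R^n.\qquad\Box$$

For scalar subsystems with $B=C=I$ and $c>0$, this is contraction in a diagonally weighted $\ell_2$ norm. The case $c=0$ is included for the grid models of Section V.

### B. Problem statement

**Problem 1** (Uncoordinated tuning). Determine for which $\ell_p$ norms contraction of $\mathsf F$ ensures that (1)–(2) converges to a safe state under every tuning. When it does, bound the violation over an infinite horizon. $\Box$

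**Remark 1** (Collocation cannot be dropped). Take $P=I$, $w=0$ and one filter (3), with $CB=1$ and $B$ not parallel to $C^\top$. Let $\mathsf F(x)=Ax$ with $A=-(I+k(BC-C^\top B^\top))^{-1}$, so that $A+A^\top\prec0$. The function $Y(s)=C(sI-A)^{-1}B$ has $Y(0)=1+k(1-|B|^2|C|^2)<0$ for large $k$. For every tuning, $\epsilon s+(\alpha+s/(1+\tau s))Y(s)$ then has a root $s_0>0$. Hence $z=e^{s_0t}$, $x=(s_0I-A)^{-1}Bz$, $\rho=y/(1+\tau s_0)$ is an unbounded admissible solution. $\Box$

## III. Local Dynamic Filters with Arbitrary Tuning

### A. Analysis in the Euclidean norm

The first result concerns a single filter and does not involve the plant.

**Proposition 1** (Dissipation inequality). Let (2), with any tuning and an admissible initial condition, be driven by a signal $y_i$ with locally absolutely continuous derivative. There is a locally absolutely continuous function $S_i$ such that

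$$\dot S_i\le-\dot y_i^\top\dot z_i,\qquad S_i\ge\frac{\alpha_i}{2\epsilon_i}\operatorname{dist}(y_i,\mathcal Y_i)^2 .\tag{5}$$

If the filter starts at rest, then $S_i(0)=0$. $\Box$

Proofs are given in Section IV. Define

$$\Delta^2=\|\dot x(0)\|^2+2\sum_ik_iS_i(0).$$

If all filters start at rest, then $\Delta=\|\mathsf F(x(0))+w(0)\|$. Define also

$$\kappa_i=1+\alpha_i\tau_i,\qquad a_i=\alpha_i/\kappa_i,\qquad\lambda_i=\min\{a_i,1/\epsilon_i\},$$

and set $\bar\kappa=\max_i\kappa_i$, $\underline\lambda=\min_i\lambda_i$ and $\vartheta=\max_i\epsilon_i/\alpha_i$.

**Theorem 1** (Violation bound and convergence for every tuning). Let Assumption 1 hold. For any tunings and any admissible initial condition, the solution of (1)–(2) exists for all $t\ge0$ and has the following properties.

(a) For all $t\ge0$,

$$\|\dot x(t)\|^2+\sum_i\frac{k_i\alpha_i}{\epsilon_i}\operatorname{dist}(y_i(t),\mathcal Y_i)^2\le\Big(\Delta+\int_0^t\|\dot w\|\Big)^2.\tag{6}$$

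(b) Suppose $w$ is constant and (4) has a solution. Then $(x,z,\rho)$ is bounded, $\operatorname{dist}(y_i,\mathcal Y_i)\to0$ for all $i$, and $\langle\mathsf F(x)-\mathsf F(x^\star),x-x^\star\rangle\to0$. If $c>0$, then (4) always has a solution, $x^\star$ is unique, and $x(t)\to x^\star$.

(c) Suppose $w$ is constant, $c>0$, and the eigenvalues of $CB$ are at least $\sigma\in(0,1]$. Let $L\ge c$ be a Lipschitz constant of $\mathsf F$ on the trajectory, which is bounded by (b). Then

$$\|x(t)-x^\star\|\le\frac{2\Delta}{\beta}e^{-\beta t},\qquad\beta=\frac{\sigma}{16\bar\kappa}\min\Big\{c,\ \underline\lambda,\ \frac{c}{\vartheta L^2}\Big\}.\qquad\Box$$

Three comments follow.

*i)* From rest and with constant $w$, the violation at subsystem $i$ never exceeds $\Delta\sqrt{\epsilon_i/(k_i\alpha_i)}$. This does not depend on $\tau_i$ or on the tuning of the other filters. In particular, a fixed estimator bandwidth puts no positive floor on the violation as $\epsilon_i\to0$.

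*ii)* The bound gives a local rule for exact safety. Tighten each facet of $\mathcal Y_i$ by $\bar\Delta\sqrt{\epsilon_i/(k_i\alpha_i)}$ and start at rest in the tightened sets. The original constraints then hold for all time, provided $\Delta+\int_0^\infty\|\dot w\|\le\bar\Delta$.

*iii)* The constant in (6) cannot be improved uniformly over tunings. Take $\dot x=z-1$, $y=x$ and (3) with $\tau=0$, at rest at $x(0)=0$. Then $\Delta=1$, and $\epsilon\ddot x+\dot x+\alpha x=0$ while $x\le0$. The first undershoot is $(1-o(1))\sqrt{\epsilon/\alpha}$ as $\alpha\epsilon\to\infty$. With exact derivatives, fixed $\alpha$ and a fixed horizon, the $O(\epsilon)$ estimate of [2] is of better order as $\epsilon\to0$.

### B. Analysis in the other $\ell_p$ norms

Call (1) a *scalar $\ell_p$ network with rate $c>0$* if $B=C=I_N$, every $\mathcal Y_i$ is $[0,\infty)$, $w$ is constant, and $\mathsf F$ is globally Lipschitz with $\mu_p(D\mathsf F)\le-c$ almost everywhere. As a benchmark, the centralized filter behaves well for every $p$.

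**Proposition 2** (Centralized filter). Let $1\le p\le\infty$. On a scalar $\ell_p$ network with the centralized filter, every solution starting in the interior of $\mathcal S$ stays there and converges to an equilibrium. $\Box$

**Theorem 2** (Persistent violations for $p\ne2$). Let $1\le p\le\infty$ and $p\ne2$. There is an integer $N$, depending only on $p$, with the following property. For all $\alpha,\epsilon,c>0$ and $\tau\ge0$, there is a scalar $\ell_p$ network of size $N$ and rate $c$ on which the local filters, all tuned to $(\alpha,\epsilon,\tau)$, have an admissible periodic solution. Along this solution, every $x_i$ is negative during part of each period. $\Box$

Theorems 1 and 2 settle Problem 1 for scalar $\ell_p$ networks. If $p=2$, every tuning works on every network. If $p\ne2$, no tuning works on every network, even with exact derivatives and an arbitrarily large contraction rate. By Proposition 2, the failure is caused by the local implementation.

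The network in Theorem 2 is chosen after the tuning. The theorem therefore does not conflict with singular perturbation results, which fix the network and let $\epsilon\to0$.

## IV. Proofs

### A. Proof of Proposition 1

Drop the index $i$. Set $E=\epsilon/\kappa$ and note that $1/\kappa+a\tau=1$. Let

$$q=y+(v+\epsilon\dot z)/\alpha .$$

By (2), $q$ is the projection of $q-\tilde s/\alpha=y+(v-z)/\alpha$ onto $\mathcal Y$. Thus $q$, $\tilde s$ and $\dot z$ are locally absolutely continuous, and

$$q\in\mathcal Y,\qquad\tilde s^\top(y'-q)\ge0\quad\forall y'\in\mathcal Y,\qquad\tilde s^\top\dot q=0.\tag{7}$$

The last identity holds because $t'\mapsto\tilde s(t)^\top q(t')$ is minimized at $t'=t$.

*Step 1: splitting the output.* Let $\dot{\bar q}=a(q-\bar q)$, where $\bar q(0)$ is the projection of $\rho(0)$ onto $\mathcal Y$. By convexity, $\bar q(t)\in\mathcal Y$. Put $e=\bar q-\rho$. Since $y=\rho+\tau v$, one has $a(q-\rho)=v+E\dot z$, and hence

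$$\dot e+ae=E\dot z.\tag{8}$$

Substituting $\rho=\bar q-e$ into $y=\rho+\tau\dot\rho$ gives

$$y=\hat y-\delta,\qquad\hat y=\frac{\bar q}{\kappa}+a\tau q\in\mathcal Y,\qquad\delta=e+\tau\dot e=\frac e\kappa+\tau E\dot z.\tag{9}$$

*Step 2: the term $\delta$.* Define

$$Q=\frac{a}{2\epsilon}|e|^2+\frac{\tau E}{2}|\dot z|^2 .$$

By (8), $\dot z/\kappa=(\dot e+ae)/\epsilon$. The last expression in (9) then yields

$$\dot z^\top\dot\delta=\dot Q+|\dot e|^2/\epsilon.\tag{10}$$

The Cauchy–Schwarz inequality gives

$$\operatorname{dist}(y,\mathcal Y)^2\le|\delta|^2\le2Q\Big(\frac{\epsilon}{a\kappa^2}+\tau E\Big)=\frac{2\epsilon}{\alpha}Q.\tag{11}$$

*Step 3: the term $\hat y$.* Define the affine function $\chi_t(y')=z(t)^\top y'-b(t)$, where

$$\epsilon\dot b=-b+\tilde s^\top q,\qquad b(0)=\inf_{y'\in\mathcal Y}z(0)^\top y'.$$

It satisfies $\epsilon\,\partial_t\chi_t(y')=-\chi_t(y')+\tilde s^\top(y'-q)$. So $\chi_t$ is a running average of the supporting inequalities in (7), and $\chi_t\ge0$ on $\mathcal Y$. The quantities

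$$g_1=\chi_t(q),\qquad g_2=\chi_t(\bar q),\qquad g_3=\tilde s^\top(\bar q-q)$$

are therefore nonnegative. Using (7), $z=\tilde s-\epsilon\dot z$ and $z^\top(q-\bar q)=g_1-g_2$, one finds

$$\dot g_1=-\frac{g_1}{\epsilon}-\epsilon\,\dot z^\top\dot q,\qquad
\dot g_2=\frac{g_3-g_2}{\epsilon}+a(g_1-g_2),\qquad
\dot z^\top\dot{\bar q}=\frac a\epsilon(g_2-g_1-g_3).$$

The last two identities give

$$\dot z^\top\dot{\bar q}+\lambda\dot g_2=a\Big(\lambda-\frac1\epsilon\Big)g_1+\frac{\lambda-a}{\epsilon}g_3+\Big(\frac{a-\lambda}{\epsilon}-\lambda a\Big)g_2\le-\lambda^2g_2.$$

Indeed, the first two coefficients are nonpositive, and the third equals $-\lambda^2$ because $(a-\lambda)(1/\epsilon-\lambda)=0$. The first identity gives $\dot z^\top\dot q+\dot g_1/\epsilon=-g_1/\epsilon^2$. Set

$$G=\frac\lambda\kappa g_2+\frac{a\tau}{\epsilon}g_1 .$$

Combining the two relations with weights $1/\kappa$ and $a\tau$, and using $\lambda\le1/\epsilon$, gives

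$$\dot z^\top\dot{\hat y}+\dot G\le-\lambda G,\qquad0\le\lambda\chi_t(\hat y)\le G.\tag{12}$$

*Step 4: conclusion.* Let $S=G+Q$. By (9), (10) and (12),

$$\dot S\le-\dot y^\top\dot z-\lambda G-|\dot e|^2/\epsilon.\tag{13}$$

With (11), this proves (5). At rest, $\chi_0\equiv0$ and $e(0)=0$. If $\tau>0$, then also $v(0)=0$, so $\dot z(0)=0$. Hence $S(0)=0$. ∎

### B. Proof of Theorem 1

Multiply $y_i,z_i,\rho_i,\mathcal Y_i$ and $C_i$ by $\sqrt{k_i}$, and divide $B_i$ by $\sqrt{k_i}$. This preserves (1), (2) and the spectrum of $CB$, and it multiplies $S_i$ by $k_i$. One may therefore assume $k_i=1$, so that $\langle x,Bz\rangle=(Cx)^\top z$.

*(a)* Let $f(t)=\mathsf F(x(t))$. Difference quotients in Assumption 1 give $\langle\dot x,\dot f\rangle\le-c\|\dot x\|^2$. Define

$$V=\tfrac12\|\dot x\|^2+\sum_iS_i,\qquad G=\sum_iG_i,\qquad\eta_0^2=\sum_i\frac{a_i}{\epsilon_i}|e_i|^2,\qquad\eta_1^2=\sum_i\frac{|\dot e_i|^2}{\epsilon_i}.$$

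Since $\ddot x=\dot f+B\dot z+\dot w$, inequality (13) implies

$$\dot V\le-c\|\dot x\|^2-\underline\lambda G-\eta_1^2+\langle\dot x,\dot w\rangle.\tag{14}$$

Thus $\dot V\le\sqrt{2V}\|\dot w\|$, and so $\sqrt{2V(t)}\le\Delta+\int_0^t\|\dot w\|$. With (5), this gives (6).

In particular, $x$ and $\dot x$ are bounded on bounded intervals. The filters are globally Lipschitz systems driven by $y$ and $\dot y$, so the solution exists for all time.

*(b)* Let $(x^\star,z^\star)$ solve (4), and consider one filter. By (4) and (12),

$$(z-z^\star)^\top(\hat y-y^\star)\le z^\top(\hat y-y^\star)=\chi_t(\hat y)-\chi_t(y^\star)\le G/\lambda .$$

Let $\bar z=z-z^\star-e/E$. By (8), $\dot{\bar z}=ae/E$. Hence (9) gives

$$(z-z^\star)^\top\delta=\dot U+\frac{|e|^2}{\epsilon},\qquad U=\frac{E}{2\alpha}|\bar z|^2+\frac{\tau E}{2}|z-z^\star|^2 .$$

Sum over the filters, and use (14) to cancel the terms $G_i/\lambda_i$:

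$$\frac{d}{dt}\Big(\tfrac12\|x-x^\star\|^2+\sum_iU_i+\frac{V}{\underline\lambda}\Big)\le\langle\mathsf F(x)-\mathsf F(x^\star),x-x^\star\rangle-\sum_i\frac{|e_i|^2}{\epsilon_i}.\tag{15}$$

Both terms on the right are nonpositive. So $x,\dot x,\bar z$ and $e$ are bounded, and therefore so are $z$ and $\rho$.

By (14) and (15), $e$ and $\dot e$ are square integrable. By (9), so is $\operatorname{dist}(y_i,\mathcal Y_i)$. The inner product in (15) is integrable. Both functions are uniformly continuous in time, so they tend to zero by Barbalat's lemma.

If $c>0$, the map $-P(\mathsf F+w)$ is continuous and strongly monotone. Its variational inequality on the nonempty closed convex set $\mathcal S$ has a unique solution $x^\star$ [16, Thm. 2.3.3]. Since the $\mathcal Y_i$ are polyhedra, Farkas' lemma shows that this variational inequality is equivalent to (4) for some $z^\star$. The limit just proved then gives $c\|x-x^\star\|^2\to0$.

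*(c)* Let $B^\dagger=(CB)^{-1}C$. Since $C=B^\top P$, one has $|B^\dagger\xi|\le\|\xi\|/\sqrt\sigma$ for all $\xi$. Moreover, $B^\dagger\ddot x=B^\dagger\dot f+\dot z$. Define

$$X=\sum_i\Big(\frac{|e_i|^2}{2\epsilon_i}-\frac{e_i^\top(B^\dagger\dot x)_i}{\kappa_i}\Big).$$

Note that $\sum_i|e_i|^2/\kappa_i^2\le\vartheta\eta_0^2$, that $\epsilon_i\le1/\underline\lambda$, and that $\|\dot f\|\le L\|\dot x\|$. By (8),

$$\dot X=-\eta_0^2-\sum_i\frac{\dot e_i^\top(B^\dagger\dot x)_i+e_i^\top(B^\dagger\dot f)_i}{\kappa_i}
\le-\eta_0^2+\frac{\eta_1\|\dot x\|}{\sqrt{\sigma\underline\lambda}}+L\sqrt{\frac\vartheta\sigma}\,\eta_0\|\dot x\| .$$

Put $\gamma=8\bar\kappa\beta$ and $W=V+\gamma X$. The definition of $\beta$ and $c\le L$ give

$$\gamma\le\frac{\min\{c,\underline\lambda\}}{2},\qquad\frac{\gamma^2}{\sigma\underline\lambda}\le\frac c4,\qquad\frac{\gamma\vartheta L^2}{\sigma}\le\frac c2,\qquad\frac{\gamma^2\vartheta}{\sigma}\le\frac14 .$$

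Since $2V\ge\|\dot x\|^2+\eta_0^2$, it follows that $V/2\le W\le2V$. By (14) and Young's inequality,

$$\dot W\le-\tfrac c2\|\dot x\|^2-\underline\lambda G-\tfrac12\eta_1^2-\tfrac\gamma2\eta_0^2 .$$

On the other hand, (8) and $\tau_i\le1/\underline\lambda$ give

$$V\le\tfrac12\|\dot x\|^2+G+\bar\kappa\eta_0^2+\bar\kappa\eta_1^2/\underline\lambda .$$

Hence $\dot W\le-\gamma V/(2\bar\kappa)\le-2\beta W$. Therefore $\|\dot x(t)\|\le2\Delta e^{-\beta t}$, and integration over $[t,\infty)$ completes the proof. ∎

### C. Proof of Proposition 2

Here put $f=\mathsf F(x)+w$. The closed loop is $\dot x_i=f_i+s_i=\max\{f_i,-\alpha_ix_i\}$, so each $x_i$ stays positive.

Let $L$ be the $\ell_p$ Lipschitz constant of $\mathsf F$. The set of matrices with $\|A\|_p\le L$ and $\mu_p(A)\le-c$ is compact and convex. By mollification, each difference $\mathsf F(x')-\mathsf F(x)$ equals $A(x'-x)$ for some $A$ in this set. Hence, for almost every $t$, $\dot f=A\dot x$ with $\mu_p(A)\le-c$. Also, $\dot x_i=-\alpha_ix_i$ where $s_i>0$, and $\dot s_i=0$ almost everywhere on $\{s_i=0\}$.

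For $1<p<\infty$, the terms in $\dot s_i$ cancel in the derivative

$$\frac d{dt}\Big(\frac{\|\dot x\|_p^p}{p}+\sum_is_i(\alpha_ix_i)^{p-1}\Big)\le-c\|\dot x\|_p^p-(p-1)\sum_i\alpha_is_i(\alpha_ix_i)^{p-1},$$

so $\dot x$ decays exponentially. For $p=2$, the function in parentheses is a regularized gap function in the sense of [12].

For $p=1$, $f_i$ and $\dot x_i$ have the same sign, so $\frac d{dt}\|f\|_1\le-c\|\dot x\|_1$.

For $p=\infty$, $\ddot x=A'\dot x$, where row $i$ of $A'$ is row $i$ of either $A$ or $-\alpha_iI$. Thus $\mu_\infty(A')\le-\min\{c,\min_i\alpha_i\}$.

In each case $\dot x$ is integrable. So $x$ converges, and its limit is an equilibrium. ∎

### D. Proof of Theorem 2

The network is a ring of layers. With its filters active, each layer delays different frequencies by different amounts. A long chain of layers spreads a pulse into a chirp, which increases the $\ell_p$ norm if $p<2$. It also compresses a suitable chirp into a pulse, which increases the norm if $p>2$. A nonlinear contraction then maps the output of the chain back to its input.

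Let $R$ be a large integer, $J=R^2$ and $\mathcal K=\{R+1,\dots,2R\}$. On $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $|\theta|$ be the distance to $0$, and set $d(\theta)=\min\{R|\theta|,1\}$. This function satisfies the triangle inequality. For $b\in\mathbb C^{\mathcal K}$, define a closed curve in $\mathbb R^{5R}$ by

$$\mathcal C[b](\theta)_l=\operatorname{Re}\sum_{k\in\mathcal K}b_ke^{\mathrm jk(\theta+2\pi l/(5R))},\qquad l=1,\dots,5R.$$

Products of sequences are taken entrywise. Let

$$H_k=\frac{\mathrm jk}{1+\mathrm jk},\qquad\Lambda_k=\int_{-1/2}^{1/2}\big(\tfrac12-|s|\big)\cos(ks/R)\,ds .$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

*Step 1: amplification.* The claim is that, for $R$ large enough in terms of $p$, there is $\hat u$ such that $u=\mathcal C[\hat u]$ and $g_0=\mathcal C[\Lambda H^J\hat u]$ satisfy

$$\|u(\theta)\|_p\le\tfrac14,\qquad\|g_0(\theta)-g_0(\theta')\|_p\ge2d(\theta-\theta')\qquad\forall\theta,\theta'.\tag{16}$$

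Write $\Lambda_kH_k^J=A_ke^{\mathrm j\phi(k)}$, with

$$A_k=\Lambda_k(1+k^{-2})^{-J/2},\qquad\phi(k)=R^2\arctan(1/k).$$

On $\mathcal K$, the two factors of $A_k$ are monotone and lie in $[1/8,1/4]$ and $[e^{-1/2},1]$, respectively. So $A_k\ge1/16$. The three sequences $1$, $A_k$ and $\mathrm jkA_k/R$ have modulus and total variation $\lesssim1$. Also, $1/(16R)\le\phi''\le2/R$ on $[R,2R]$.

Van der Corput's estimate [17, Thm. 2.2] states the following. If $\psi$ is real and $C^2$ on an interval $I$, and $0<m\le|\psi''|\le hm$ there, then $|\sum_{k\in I}e^{\mathrm j\psi(k)}|\lesssim h|I|m^{1/2}+m^{-1/2}$.

Thus the partial sums of $e^{\mathrm j(k\theta\pm\phi(k))}$ over $\mathcal K$ are $\lesssim\sqrt R$, uniformly in $\theta$. The partial sums of $e^{\mathrm jk\theta}$ are $\lesssim\min\{R,1/|\theta|\}$. Let $p'$ be conjugate to $p$, and let $r=\max\{p,p'\}>2$. For each of the three sequences $b$ above, summation by parts gives

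$$\|\mathcal C[b](\theta)\|_1\lesssim R\log R,\qquad\|\mathcal C[be^{\pm\mathrm j\phi}](\theta)\|_r\lesssim R^{1/2+1/r}.\tag{17}$$

If $p<2$, take $\hat u=1$. Apply the first bound to $u$, and the second to $g_0$ and $g_0'/R$. If $p>2$, take $\hat u=e^{-\mathrm j\phi}$ and exchange the roles of the two bounds.

Let $\xi=g_0(\theta+h)-g_0(\theta)$ with $0<h\le\pi$. The $\ell_1$ norm dominates all other $\ell_p$ norms, so in both cases

$$\|\xi\|_{p'}\,\max_{\theta'}\|u(\theta')\|_p\lesssim R^{3/2+1/r}(\log R)\,d(h).\tag{18}$$

The frequencies in $\pm\mathcal K$ are distinct modulo $5R$. Parseval's identity therefore gives

$$\|\xi\|_2^2=5R\sum_{k\in\mathcal K}A_k^2(1-\cos kh)\gtrsim R^2d(h)^2.\tag{19}$$

To check the inequality when $Rh\le\pi/2$, use $1-\cos kh\ge2(Rh/\pi)^2$. Otherwise, use

$$\frac1R\Big|\sum_{k\in\mathcal K}\cos kh\Big|\le\frac{|\sin(Rh/2)|}{R\sin(h/2)}.$$

The right side is at most $\pi/4$ if $Rh\ge4$. If $\pi/2\le Rh\le4$, it is uniformly close to $\sin(Rh/2)/(Rh/2)<0.91$ for large $R$.

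Hölder's inequality $\|\xi\|_2^2\le\|\xi\|_p\|\xi\|_{p'}$, together with (18) and (19), yields

$$\|\xi\|_p\gtrsim\frac{R^{1/2-1/r}}{\log R}\,d(h)\max_{\theta'}\|u(\theta')\|_p .$$

The first factor tends to infinity because $r>2$. This is the only use of $p\ne2$. Fix $R$ large and rescale $\hat u$ to obtain (16).

*Step 2: the layers.* For $\nu>0$ and $0<\varrho<1$, put

$$\Omega=\frac{\alpha}{\epsilon\nu},\qquad Z(s)=\frac1\epsilon\Big(\frac1{1+\tau s}+\frac\alpha s\Big),\qquad\tilde H_k=\frac{\varrho\nu}{\mathrm jk\Omega+\nu+Z(\mathrm jk\Omega)} .$$

As $\nu\to\infty$, $Z(\mathrm jk\Omega)/\nu\to1/(\mathrm jk)$, and so $\tilde H_k\to\varrho H_k$. Choose $\varrho$ close to $1$, and then $\nu\ge c/(1-\varrho)$ large, so that $g=\mathcal C[\Lambda\tilde H^J\hat u]$ satisfies $\|g'-g_0'\|_p\le1/\pi$ everywhere. Since $|\theta|\le\pi d(\theta)$, (16) gives

$$\|g(\theta)-g(\theta')\|_p\ge d(\theta-\theta').\tag{20}$$

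*Step 3: the return map.* The following is a variant of McShane's extension formula [18]. For $\xi\in\mathbb R^{5R}$ and $\psi\in\mathbb T$, define

$$\varphi_\xi(\psi)=\max_{\theta\in\mathbb T}\big[\tfrac12-R|\theta-\psi|-\|\xi-g(\theta)\|_p\big]_+,\qquad\Psi(\xi)=R\int_{\mathbb T}\varphi_\xi(\psi)u(\psi)\,d\psi .$$

Suppose $\varphi_\xi$ is positive at $\psi$ and $\psi'$, with maximizers $\theta$ and $\theta'$. By (20),

$$d(\psi-\psi')\le R|\psi-\theta|+\|g(\theta)-\xi\|_p+\|\xi-g(\theta')\|_p+R|\theta'-\psi'|<1 .$$

So $\varphi_\xi$ is positive on a set of measure at most $2/R$. Moreover, $|\varphi_\xi-\varphi_{\xi'}|\le\|\xi-\xi'\|_p$ pointwise. By (16), the $\ell_p$ Lipschitz constant of $\Psi$ is at most $R\cdot(4/R)\cdot(1/4)=1$.

For $\xi=g(\theta_0)$, (20) and the triangle inequality show that the maximum is attained at $\theta=\theta_0$. Thus $\varphi_\xi(\psi)=[\frac12-R|\theta_0-\psi|]_+$. Integrating each harmonic gives

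$$\Psi(g(\theta_0))=\mathcal C[\Lambda\hat u](\theta_0).\tag{21}$$

*Step 4: the network and its orbit.* Let $N=5R^3$, and write $x=(x^1,\dots,x^J)$ with $x^m\in\mathbb R^{5R}$. Define

$$\mathsf F(x)=-\nu x+\nu\varrho\,\big(\Psi(x^J),x^1,\dots,x^{J-1}\big).$$

The map in parentheses is $1$-Lipschitz in $\ell_p$. Hence $\mathsf F$ is globally Lipschitz and $\mu_p(D\mathsf F)\le-\nu(1-\varrho)\le-c$. Set

$$x^m(t)=\mathcal C[\Lambda\tilde H^m\hat u](\Omega t),\qquad m=1,\dots,J.$$

Let $\rho$ be the periodic solution of $\tau\dot\rho=x-\rho$. Let $\tilde z$ be the zero-mean periodic solution of $\epsilon\dot{\tilde z}=-\dot\rho-\alpha x$, which exists because $x$ has zero mean. The $k$th harmonic of $\tilde z$ is $-Z(\mathrm jk\Omega)$ times that of $x$. The definition of $\tilde H_k$ and (21) then give $\dot x=\mathsf F(x)+\tilde z$.

Choose a constant $\zeta$ so large that $z=\zeta\mathbf 1+\tilde z$ and $z+\epsilon\dot z$ are positive at all times, and put $w=-\zeta\mathbf 1$. Then (1) holds. Since $z-v-\alpha x=z+\epsilon\dot z>0$, so does (3). Each coordinate of $x$ is a nonzero trigonometric polynomial with zero mean, and so it takes negative values in every period. ∎

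## V. Illustrative application

Consider a connected transmission network with DC power flow:

$$\dot\theta=\omega,\qquad M\dot\omega=-D\omega-\mathcal L\theta+p_{\rm m}+p_{\rm ext}+\Phi^\top Kz,\qquad T_j\dot p_{{\rm m},j}=-p_{{\rm m},j}-R_j\omega_j .\tag{22}$$

Here $M,D\succ0$, $\mathcal L$ is the weighted Laplacian, and angles are taken modulo a common shift. Buses with a governor have $T_j,R_j>0$, and $p_{{\rm m},j}\equiv0$ elsewhere. The vector $p_{\rm ext}$ collects loads and set points.

The inverters measure $y=\Phi\omega$, where $\Phi\mathbf 1=\mathbf 1$. Inverter $i$ runs (2) and injects the power $k_iz_i$, with $K=\operatorname{diag}(k_i)\succ0$. All inverters use the same closed interval $\mathcal Y$ of allowed frequencies, which may be unbounded. The simulated model of [2] is the case where $\Phi$ selects the inverter buses and $k_i=M_i$. The design model of [3] is the case where $\Phi$ is the frequency-divider matrix.

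**Corollary 1** (Frequency containment). Let (22) be in a safe steady state with the filters at rest, and let $p_{\rm ext}$ change by $\delta p$ at $t=0$. For any tunings and all $t\ge0$,

$$\dot\omega^\top M\dot\omega+\sum_i\frac{k_i\alpha_i}{\epsilon_i}\operatorname{dist}(y_i,\mathcal Y)^2\le\delta p^\top M^{-1}\delta p .$$

Moreover, $\omega(t)\to\omega^\star\mathbf 1$, where $\omega^\star$ is the point of $\mathcal Y$ closest to the new steady-state frequency of the unfiltered grid. $\Box$

*Proof.* Take $\|x\|^2=\theta^\top\mathcal L\theta+\omega^\top M\omega+\sum_jT_jp_{{\rm m},j}^2/R_j$. Then $PB=C^\top K$. The linear map $\mathsf F$ satisfies

$$\langle\mathsf F(x),x\rangle=-\omega^\top D\omega-\sum_jp_{{\rm m},j}^2/R_j .$$

So Assumption 1 holds with $c=0$, and (6) gives the bound.

Let $\Sigma=\mathbf 1^\top D\mathbf 1+\sum_jR_j$. The unfiltered steady-state frequency is $\omega^0=\mathbf 1^\top p_{\rm ext}/\Sigma$. Set $\omega=\omega^\star\mathbf 1$, $p_{{\rm m},j}=-R_j\omega^\star$ and $z_i^\star=\Sigma(\omega^\star-\omega^0)/\operatorname{tr}K$. The injections then sum to zero, so some $\theta$ solves the power flow. The inequality in (4) holds because $\omega^\star$ is the projection of $\omega^0$ onto $\mathcal Y$. Theorem 1(b) and $D\succ0$ give the limit. ∎

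For the IEEE 14-bus data in [2], the step is $3$ p.u. at a bus with inertia $2.5$, and $\alpha_i=10$ and $k_i\ge2.2$. In the continuous-time model, the violation at every inverter is therefore at most $0.41\sqrt\epsilon$ in the model's frequency units. This holds for all time, for every estimator time constant, and for any positive line susceptances.

## VI. Concluding remarks

For affine constraints, the local dynamic filter needs no time-scale separation to converge on networks with Euclidean contraction and collocated inputs. For scalar subsystems, contraction in any other $\ell_p$ norm gives no such guarantee, although it suffices for the centralized filter.

The counterexamples are large, and the stability of their periodic orbits is not addressed. The smallest network that can oscillate remains to be determined. Extensions of Proposition 1 to curved barriers, nonlinear class-$\mathcal K$ functions and noisy measurements are also left open.
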